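# Optimal Leading Constants for One-Round Subgraph Counting on Dense Graphs under Edge Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard one-round method for counting subgraphs under edge local differential privacy (edge LDP) evaluates the count on a noisy adjacency matrix. For triangles this is the algorithm TriOR of Guo, Zhou, Li and Luo, who computed its mean squared error (MSE) exactly. Known lower bounds match that error only up to an unspecified constant, and only in the worst case.

We determine the constant. Fix a privacy budget $\varepsilon>0$ and a pattern $H$ with $k$ nodes, and let the number $n$ of users grow. For every dense graph limit $W$, the minimax MSE of one-round $\varepsilon$-edge LDP algorithms over shrinking neighborhoods of $W$ is $(V_H(W)+o(1))n^{2k-2}$, where $V_H(W)$ is the value of an explicit least-squares problem. A single local randomizer attains this for all $H$ and $W$. It is randomized response, supplemented at vanishing privacy cost by a pilot report and two counters in which a user summarizes her own noise.

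For triangles, the asymptotic worst-case MSE of TriOR exceeds the edge LDP optimum by a factor between 64 and 216. Under the stricter relationship DP, where the endpoints of an edge share one budget, the factor is between 32 and 108. In that stricter model, on graphs of maximum degree at most $d$ with $n^{2/3}\ll d\ll n$, we prove that TriOR is minimax optimal among one-round algorithms, including its leading constant.

## 1 Introduction

**Background.** In one-round edge LDP, each user randomizes her adjacency list and sends one message to an untrusted data collector. Guo et al. [8] assemble these messages into a noisy adjacency matrix (NAM) $\hat A$. Their algorithm TriOR estimates the number of triangles by $\mathrm{tr}(\hat A^3)/6$. With randomized response (RR), its MSE is

$$\sigma^2\sum_{u<v}b_{uv}^2+\sigma^4(n-2)|E|+\sigma^6\binom n3,\qquad \sigma^2=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},\tag{1}$$

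where $b_{uv}$ counts the common neighbors of $u$ and $v$ [8, Theorem 4]. They find that RR beats the Laplace mechanism by a factor of about two in variance, and they describe TriOR as the most accurate one-round algorithm. We ask how much can be gained when the comparison includes every possible randomizer.

**Existing Solutions and Their Limitations.** The worst case of (1) has order $n^4$, and this order is optimal for small fixed $\varepsilon$ [6]. The same holds for $k$-cliques with order $n^{2k-2}$ [16]. These lower bounds use specially constructed graphs and lose constant factors. They do not identify the best randomizer or tell us on which graphs the first term of (1) is necessary.

**Our Intuition.** Let $z_{uv}=\hat a_{uv}-a_{uv}$ be the noise in one entry. The leading error of TriOR is $\sum_{u<v}b_{uv}z_{uv}$. User $u$ knows the noise she has added, but she does not know the coefficients $b_{uv}$. Without interaction, she can distinguish only two kinds of other users: neighbors and non-neighbors. She can report her total noise on each kind, and this costs almost no privacy, since the totals have typical size $\sqrt n$ and constant sensitivity. The data collector then uses these totals to cancel part of the error. Our lower bound shows that, to first order, no randomizer can offer more.

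**Our Contribution.** All results are asymptotic in $n$, with $\varepsilon$ and $H$ fixed.

- **An exact lower bound.** Every one-round edge LDP algorithm has MSE at least $(V_H(W)-o(1))n^{2k-2}$ on some graph in each neighborhood of each graph limit $W$ (Theorem 3). The bound allows bias, public coins, reports from both endpoints, and approximate privacy with $\delta=o(n^{-2})$.

- **One randomizer that attains it.** Our algorithm SubOR is unbiased, runs in polynomial time and matches the bound without knowing $W$. Its messages do not depend on $H$ (Theorem 2). This also determines the optimal worst-case constant as $\max_W V_H(W)$ (Theorem 4).

- **How far TriOR can be improved.** Its worst-case MSE is between 64 and 216 times the edge LDP optimum. Every algorithm that perturbs bits independently loses a factor of more than 8 (Theorem 5). Under relationship DP, a simple correction of TriOR gains a factor of at least 32, and no one-round algorithm gains more than 108 (Theorem 6).

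- **Where TriOR cannot be improved.** Under relationship DP and a degree bound $d$ with $n^{2/3}\ll d\ll n$, the one-round minimax MSE for triangles is $(\frac12+o(1))\sigma^2nd^3$. TriOR attains it (Theorem 7).

Section 4 defines the randomizer and the constant $V_H(W)$. Sections 5 and 6 give the upper and lower bounds, and Section 7 treats triangles. All proofs are in Appendix A.

## 2 Related Work

**Private Subgraph Counting.** Edge LDP is due to Qin et al. [14]. Imola, Murakami and Chaudhuri [9, 10] analyzed triangle counting from RR and introduced relationship DP. Eden, Liu, Raskhodnikova and Smith [6] proved that one round requires additive error $\Omega(n^2)$. Their bound holds for constant success probability and small constant $\delta$, while ours concerns MSE and needs $\delta=o(n^{-2})$. Suppakitpaisarn et al. [16] obtained root mean squared error $O(n^{k-1})$ for all patterns, and a lower bound of the same order for cliques. To our knowledge, no earlier work gives the optimal constant, either in the worst case or near a given graph limit.

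Chen and Peng [3] recently showed that two rounds achieve error $O(n^{k-3/2})$. In their second round, each user reports a sum of her own noise, with weights supplied by the collector. Our counters are a noninteractive relative of this correction. Noisy degrees have been collected alongside RR before [8, 19], and correcting an estimate by known totals is classical in survey sampling [4].

**Exact Optimality under Local Privacy.** Kairouz, Oh and Viswanath [12] and Steinberger [15] identify exactly optimal or asymptotically efficient mechanisms when users hold independent records, each protected as a whole. In our setting only single bits of a long record are protected, and each bit is held by two users. Our lower bound is a covariance inequality in the tradition of [2, 18]. Its new ingredient is a test statistic whose correlations vanish for every randomizer.

## 3 Preliminaries

### 3.1 Notations

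A graph $G$ on $[n]$ has adjacency matrix $A=(a_{uv})$, adjacency lists $\mathbf a_u=(a_{uv})_{v\ne u}$ and degrees $d_u$. The pattern $H$ has node set $[k]$ and at least one edge. For a symmetric matrix $M$, put

$$f^H(M)=\frac1{|\mathrm{Aut}(H)|}\sum_{\varphi:[k]\hookrightarrow[n]}\ \prod_{ij\in E(H)}m_{\varphi(i)\varphi(j)}.$$

Then $f^H(G)=f^H(A)$ counts the copies of $H$ in $G$, not necessarily induced. Implicit constants may depend on $H$ and $\varepsilon$.

### 3.2 Local Differential Privacy on Graphs

In a *one-round algorithm*, user $u$ sends $m_u=\mathcal R_u(\mathbf a_u)$. The randomizers may depend on $n$ and on public coins, and they are independent given those coins. The collector outputs a function $\phi$ of the messages and coins. Privacy must hold for every value of the coins.

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. We omit $\delta$ when it is zero.

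**Definition 1** ([14, 9]). *An algorithm provides $(\varepsilon,\delta)$-edge LDP if $\mathcal R_u(\mathbf a)$ and $\mathcal R_u(\mathbf a')$ are $(\varepsilon,\delta)$-close for every $u$ and all lists that differ in one bit. It provides $\varepsilon$-relationship DP if the joint laws of all messages are $\varepsilon$-close on graphs that differ in one edge.*

The privacy definition adopted in [8] is $\varepsilon$-edge LDP. It is implied by $\varepsilon$-relationship DP and implies $2\varepsilon$-relationship DP. TriOR reports each pair once, so it satisfies both notions with budget $\varepsilon$.

We write $\mathrm{RR}_\varepsilon(a)$ for debiased randomized response [17]. It flips the bit $a$ with probability $1/(e^\varepsilon+1)$ to obtain $y$, and returns $((e^\varepsilon+1)y-1)/(e^\varepsilon-1)$. The result has mean $a$ and variance $\sigma^2$. TriOR always means the version that uses RR.

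### 3.3 Graph Limits

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We identify $n\times n$ matrices, and hence graphs, with step functions on $[0,1]^2$. The cut norm is $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. The cut distance $\delta_\square(U,W)$ is the infimum of $\|U-W\|_\square$ over relabelings of $U$ by measure-preserving bijections.

For a partition $\mathcal P$, let $U_{\mathcal P}$ be obtained by averaging $U$ on each product of two parts. Write $U^\top(x,y)=U(y,x)$. The random graph $\mathbb G(n,W)$ gives the nodes independent uniform labels $x_u$ and joins each pair independently with probability $W(x_u,x_v)$. We use four standard facts.

- **(G1)** The space of graphons is compact under $\delta_\square$ [13, Theorem 9.23].
- **(G2)** With probability at least $1-e^{-n/(2\log n)}$, we have $\delta_\square(\mathbb G(n,W),W)\le22/\sqrt{\log n}$ [13, Lemma 10.16].
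- **(G3)** For a simple graph $F$ with a graphon $W_{ij}$ on each edge, replacing these by graphons $W'_{ij}$ changes $\int\prod_{ij\in E(F)}W_{ij}(x_i,x_j)\,dx$ by at most $\sum_{ij}\|W_{ij}-W'_{ij}\|_\square$ [13, Lemma 10.24].
- **(G4)** Given a graph $Y$ and $\eta>0$, one can find a node partition with $2^{O(\eta^{-2})}$ parts and $\|Y-Y_{\mathcal P}\|_\square\le\eta$ in time $2^{O(\eta^{-2})}\mathrm{poly}(n)$ [7, 1].

### 3.4 Utility Metrics

Let $\mathrm{MSE}(\mathcal A,G)=\mathbb E(\phi-f^H(G))^2$. A constant output is exact on one graph, so lower bounds must range over a neighborhood. We define the local and worst-case risks by

$$R_n(\mathcal A,W,\eta)=\max_{G:\ \delta_\square(G,W)\le\eta}\frac{\mathrm{MSE}(\mathcal A,G)}{n^{2k-2}},\qquad R_n(\mathcal A)=\max_G\frac{\mathrm{MSE}(\mathcal A,G)}{n^{2k-2}},$$

where $G$ has $n$ nodes.

## 4 Calibrated Noisy Adjacency Matrix

### 4.1 Generating the Calibrated Matrix

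Put $\gamma=\min\{1/10,\,1/\log\log n\}$, $\varepsilon_0=\gamma\varepsilon$, $\varepsilon_1=(1-2\gamma)\varepsilon$ and $\Delta=(e^{\varepsilon_1}+1)/(e^{\varepsilon_1}-1)$.

> **Algorithm 1** CNAM (run by user $u$)
>
> **Input:** $\varepsilon$, adjacency list $\mathbf a_u$.
>
> 1. *Pilot:* $\tilde a_{uv}\leftarrow\mathrm{RR}_{\varepsilon_0}(a_{uv})$ for all $v<u$.
> 2. *Main report:* $\hat a_{uv}\leftarrow\mathrm{RR}_{\varepsilon_1}(a_{uv})$ for all $v\ne u$.
> 3. *Counters:* for $a\in\{0,1\}$, set $Z_{u,a}\leftarrow\sum_{v\ne u:\,a_{uv}=a}(\hat a_{uv}-a)+\mathrm{Lap}(\Delta/\varepsilon_0)$.
> 4. **Send** all these values in one message.

**Theorem 1.** *CNAM provides $\varepsilon$-edge LDP.*

### 4.2 The Optimal Constant and Its Properties

For an ordered pair $(i,j)$ with $ij\in E(H)$, let $T^{ij}_W(x,y)$ be the integral of $\prod_{lm\in E(H)\setminus\{ij\}}W(x_l,x_m)$ over all variables other than $x_i=x$ and $x_j=y$. The *influence kernel* is

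$$K_W=\frac1{|\mathrm{Aut}(H)|}\sum_{(i,j)}T^{ij}_W.$$

It measures the effect of one edge on the count. For triangles, $K_W(x,y)=\int W(x,z)W(z,y)\,dz$, the continuous version of $b_{uv}/n$.

The collector has three families of statistics with mean zero on every graph: $Z_{u,0}$, $Z_{u,1}$ and $\hat a_{uv}(1-\hat a_{vu})$. A *weight system* $w=(\alpha_0,\alpha_1,\lambda)$ assigns coefficients to them. It consists of bounded measurable functions $\alpha_0,\alpha_1$ on $[0,1]$ and $\lambda$ on $[0,1]^2$. Given a bounded symmetric kernel $K$, define

$$\begin{aligned}
r_0(x,y)&=\tfrac12K(x,y)-\alpha_0(x)-\lambda(x,y),\\
r_1(x,y)&=\tfrac12K(x,y)-\alpha_1(x)+\lambda(y,x),\\
\tau(x,y)&=\lambda(x,y)+\lambda(y,x).
\end{aligned}\tag{2}$$

**Definition 2** (Optimal constant). *Let*

$$Q(W,K,w)=\iint\Big(\sigma^2\big[(1-W)r_0^2+Wr_1^2\big]+\tfrac12\sigma^4\tau^2\Big),\qquad V_H(W)=\inf_wQ(W,K_W,w).$$

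As Appendix A.3 shows, $Q$ is the normalized variance that remains after the weighted statistics are subtracted. Let $V_H^L(W)$ denote the infimum over weights bounded by $L$ in absolute value.

**Proposition 1.** *The following hold.*

1. *For graphons $U,U'$, we have $\|K_U-K_{U'}\|_2=O(\|U-U'\|_\square^{1/2})$.*
2. *$|\sqrt{Q(W,K,w)}-\sqrt{Q(W,K',w)}|\le\frac\sigma2\|K-K'\|_2$.*
3. *If $W$ is a step graphon, then $V_H(W)$ and $V_H^L(W)$ are attained by weights with the same steps.*
4. *If $\delta_\square(W_j,W)\to0$ and $L_j\to\infty$, then $\limsup_jV_H^{L_j}(W_j)\le V_H(W)$.*
5. *Every graphon $W$ is a cut-norm limit of step graphons $U_j$ with values in $(0,1)$ and $\liminf_jV_H(U_j)\ge V_H(W)$.*

## 5 Subgraph Counting

The collector learns a coarse model of the graph from the pilot and computes the best weights for that model. The pilot is independent of the other reports, so this choice introduces no bias.

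> **Algorithm 2** SubOR
>
> **Input:** pattern $H$, messages of CNAM.
>
> 1. Form the symmetric pilot matrix $\tilde A$ with zero diagonal. Apply (G4) with $\eta=\gamma^2$ to the graph of its positive entries, obtaining $\mathcal P$.
> 2. Let $\hat W$ be $\tilde A_{\mathcal P}$ with its values clipped to $[0,1]$.
> 3. Among weights with steps $\mathcal P$ that are bounded by $1/\gamma$, find $w$ minimizing $Q(\hat W,K_{\hat W},w)$ to within $1/n$.
> 4. Put $\bar A=(\hat A+\hat A^\top)/2$ and **return**
>
> $$\hat f=f^H(\bar A)-n^{k-2}\Big[\sum_u\sum_{a\in\{0,1\}}\alpha_a(u)Z_{u,a}+\sum_{u\ne v}\lambda(u,v)\,\hat a_{uv}(1-\hat a_{vu})\Big].$$

The partition has $2^{O(\gamma^{-4})}=n^{o(1)}$ parts, and line 3 is a convex quadratic program. SubOR therefore runs in polynomial time.

**Theorem 2.** *SubOR provides an unbiased estimate of $f^H(G)$. For every fixed $H$ and $\varepsilon>0$, and every graphon $W$,*

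$$\lim_{\eta\to0}\ \limsup_{n\to\infty}R_n(\mathrm{SubOR},W,\eta)\le V_H(W).$$

## 6 Lower Bound for All Randomizers

### 6.1 Optimality of SubOR

**Theorem 3.** *Fix $H$ and $\varepsilon>0$. Let $\mathcal A$ be a one-round algorithm providing $(\varepsilon,\delta)$-edge LDP with $\delta=o(n^{-2})$. For every graphon $W$ and every $\eta>0$,*

$$\liminf_{n\to\infty}R_n(\mathcal A,W,\eta)\ge V_H(W).$$

Theorems 2 and 3 also give the worst-case constant.

**Theorem 4.** *Fix $H$ and $\varepsilon>0$. With the infimum taken over one-round $\varepsilon$-edge LDP algorithms,*

$$\lim_{n\to\infty}\inf_{\mathcal A}R_n(\mathcal A)=\lim_{n\to\infty}R_n(\mathrm{SubOR})=V_H^*:=\max_WV_H(W).$$

*Moreover, $V_H^*>0$ if and only if some edge of $H$ has both endpoints of degree at least two.*

### 6.2 An Information Inequality

**Key idea.** Privacy limits the effect of one bit on a message. It does not stop the effects of a user's $n-1$ bits from being strongly correlated. We draw the graph from a block model with hidden labels, and choose a test statistic whose coefficients have mean zero even given the user's entire list. All these correlations then cancel, whatever the randomizer does.

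Let $\pi$ be a distribution on $[q]$. Let $U,p_0,p_1$ be $q\times q$ matrices such that $U$ and $h=p_0+p_1$ are symmetric. We view them as step functions with step sizes $\pi$. Call $(p_0,p_1)$ *balanced* if

$$\sum_y\pi_y\,p_a(x,y)=0\qquad\text{for all }x\in[q],\ a\in\{0,1\}.\tag{3}$$

Suppose that, for $0\le\theta\le\theta_0$, the matrix $U_\theta=U+\theta h$ has entries in $[0,1]$. Suppose also that $U_\theta<1$ wherever $p_0\ne0$, and $U_\theta>0$ wherever $p_1\ne0$. With the convention $0/0=0$, put

$$I_\theta=\iint\Big(\frac{p_0^2}{1-U_\theta}+\frac{p_1^2}{U_\theta}\Big),\qquad p_2=p_0-p_1^\top.$$

The matrix $p_2$ is symmetric because $h$ is. Let $\mathbb E_\theta$ denote expectation when the input is $\mathbb G(n,U_\theta)$. Call an algorithm *bitwise* if every message consists of independent randomizations of the individual bits $a_{uv}$.

**Lemma 1.** *Consider a one-round algorithm with output $\phi\in[0,n^k]$ in one of the following cases.*

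1. *It provides $(\varepsilon,\delta)$-edge LDP, and $(p_0,p_1)$ is balanced. Put $J_\theta=\sigma^{-2}I_\theta+\frac12\sigma^{-4}\|p_2\|_2^2$.*
2. *It is bitwise and provides $\varepsilon$-edge LDP. Define $J_\theta$ as in case 1.*
3. *It provides $\varepsilon$-relationship DP, and $p_0,p_1$ are balanced and symmetric. Put $J_\theta=\frac12\sigma^{-2}I_\theta$.*

*Let $J=\sup_\theta J_\theta$ and $M=\sup_\theta\mathbb E_\theta(\phi-f^H(G))^2$. Then*

$$\big|\mathbb E_{\theta_0}f^H(G)-\mathbb E_0f^H(G)\big|\le\sqrt M\,\big(2+\theta_0n\sqrt J\big)+C\delta n^{k+2}.\tag{4}$$

*Here $C$ depends only on $p_0,p_1,\theta_0$, and $\delta=0$ in cases 2 and 3.*

The bounds meet because (3) and the symmetry of $h$ follow from the normal equations of Definition 2. The residuals of the best estimator thus specify the hardest perturbation of the graph.

## 7 Theoretical Analysis of Triangle Counting

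In this section $H=\triangle$, so risks are normalized by $n^4$. The complete graph maximizes (1), which gives $R_n(\mathrm{TriOR})\to\sigma^2/2$.

### 7.1 Edge LDP

For $0\le\rho\le1$, let $W_\rho$ have two equal communities, with edge density $(1+\rho)/2$ inside them and $(1-\rho)/2$ between them.

**Theorem 5.** *For every fixed $\varepsilon>0$:*

1. *$V_\triangle(W_\rho)=\sigma^2\rho^4(1-\rho^2)/64$.*
2. *$\sigma^2/432\le V_\triangle^*\le\sigma^2/128$.*
3. *Every bitwise one-round $\varepsilon$-edge LDP algorithm has $\liminf_nR_n(\mathcal A)>\sigma^2/15$.*

For comparison, (1) gives TriOR the constant $\sigma^2(1+\rho^4)/32$ at $W_\rho$. Part 3 shows that no choice of entrywise noise or post-processing makes a NAM optimal, even if both endpoints report.

### 7.2 Relationship DP

Part of the gain of SubOR comes from hearing both endpoints of each edge. The next algorithm keeps the stronger privacy guarantee of TriOR and needs only two matrix multiplications. It uses $\gamma=\min\{1/10,n^{-1/4}\}$, $\varepsilon_0=\gamma\varepsilon$ and $\varepsilon_1=(1-4\gamma)\varepsilon$.

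> **Algorithm 3** TriOR+
>
> 1. Each user $u$ runs CNAM with these budgets, restricting lines 2 and 3 to $v<u$. Her message also contains $\tilde d_u=d_u+\mathrm{Lap}(1/\varepsilon_0)$.
> 2. The collector completes $\tilde A$ and $\hat A$ to symmetric matrices with zero diagonal.
> 3. It computes $\tilde g_u=\frac12\sum_v\tilde a_{uv}-\frac n8$ and $\tilde\beta=\mathrm{tr}\big((2\tilde A-\mathbf 1\mathbf 1^\top)^3\big)/(4n^2)$.
> 4. **Return**
>
> $$\tfrac16\mathrm{tr}(\hat A^3)-\sum_u\tilde g_u\Big(\sum_v\hat a_{uv}-\tilde d_u\Big)-\tilde\beta\sum_u(Z_{u,1}-Z_{u,0}).$$

**Theorem 6.** *Fix $\varepsilon>0$. TriOR+ is unbiased, provides $\varepsilon$-relationship DP, and has $\limsup_nR_n\le\sigma^2/64$. Every one-round $\varepsilon$-relationship DP algorithm has $\liminf_nR_n\ge\sigma^2/216$.*

For the sparser graphs of the next theorem, there is no gain in the worst case.

**Theorem 7.** *Fix $\varepsilon>0$, and suppose that $d/\log n\to\infty$ and $d/n\to0$. Every one-round $\varepsilon$-relationship DP algorithm has*

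$$\mathrm{MSE}\ge\big(\tfrac12-o(1)\big)\sigma^2nd^3$$

*on some $n$-node graph of maximum degree at most $d$. If also $d/n^{2/3}\to\infty$, then TriOR has $\mathrm{MSE}\le(\frac12+o(1))\sigma^2nd^3$ on all such graphs.*

### 7.3 Theoretical Comparison

Table 1: Asymptotic worst-case MSE of one-round triangle counting, in units of $\sigma^2n^4$.

| Algorithm | Privacy with budget $\varepsilon$ | Constant |
|---|---|---|
| TriOR [8] | relationship DP | $=1/2$ |
| Any bitwise algorithm | edge LDP | $>1/15$ |
| **TriOR+** | relationship DP | $\le1/64$ |
| Any algorithm | relationship DP | $\ge1/216$ |
| **SubOR** | edge LDP | $=V^*_\triangle/\sigma^2\in[1/432,\,1/128]$ |
| Any algorithm | edge LDP | $\ge V^*_\triangle/\sigma^2$ |

## 8 Conclusion

For a fixed pattern and budget, RR with a pilot and two counters attains the best leading constant of one-round edge LDP at every dense graph limit. Under relationship DP, the worst-case MSE of TriOR can be cut by a factor between 32 and 108 on general graphs. Its leading constant cannot be improved under a degree bound $n^{2/3}\ll d\ll n$.

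These results are asymptotic. Our bound on the $o(1)$ term of SubOR decays very slowly, and we make no claim about its performance at practical sizes. Two questions remain open. We know the numerical value of $V_\triangle^*$ only within a factor of $27/8$, and we have not determined the exact dense-graph constant under relationship DP.

## A Proof of Statements

### A.1 Proof of Theorem 1

Lines 1 and 2 cost $\varepsilon_0$ and $\varepsilon_1$. Fix their outputs. Changing $a_{uv}$ moves one term from one sum in line 3 to the other. The pair of sums changes in $\ell_1$ norm by $|\hat a_{uv}|+|\hat a_{uv}-1|$, which equals $\Delta$ for both possible values of $\hat a_{uv}$. Line 3 therefore costs $\varepsilon_0$ by the Laplace mechanism [5]. Adaptive composition gives the total $2\varepsilon_0+\varepsilon_1=\varepsilon$. ∎

### A.2 Proof of Proposition 1

**Part 1.** Glue two copies of $H-ij$ along $i$ and $j$. The result is a simple graph, since $i$ and $j$ are not adjacent in $H-ij$. The inner product $\langle T_U^{ij},T_{U'}^{ij}\rangle$ is the integral in (G3) with $U$ on one copy and $U'$ on the other. It is therefore within $|E(H)|\,\|U-U'\|_\square$ of both $\|T_U^{ij}\|_2^2$ and $\|T_{U'}^{ij}\|_2^2$. Hence $\|T_U^{ij}-T_{U'}^{ij}\|_2^2\le2|E(H)|\,\|U-U'\|_\square$, and the triangle inequality gives the claim.

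**Part 2.** The quantity $\sqrt Q$ is a weighted $L^2$ seminorm of $(r_0,r_1,\tau)$. Replacing $K$ by $K'$ adds $\frac12(K'-K,\,K'-K,\,0)$, whose seminorm is $\frac\sigma2\|K-K'\|_2$.

**Part 3.** The kernel $K_W$ has the same steps as $W$. Averaging $w$ over the steps averages $r_0,r_1,\tau$. This preserves bounds on $w$ and, by Jensen's inequality, does not increase $Q$. On step weights, $Q$ is a nonnegative quadratic function of finitely many variables, so both infima are attained.

**Part 4.** Relabeling preserves $V_H^L$, so we may assume $\|W_j-W\|_\square\to0$. Then $\iint(W_j-W)g\to0$ for every bounded $g$, by approximating $g$ in $L^1$ with step functions. For fixed $w$, this gives $Q(W_j,K_W,w)\to Q(W,K_W,w)$. By parts 1 and 2, $Q(W_j,K_{W_j},w)$ has the same limit. Since $w$ is eventually bounded by $L_j$, taking the infimum over $w$ proves the claim.

**Part 5.** Let $\mathcal P_j$ be the partition into $2^j$ equal intervals. For $j\ge3$, put $U_j=(1-2/j)W_{\mathcal P_j}+1/j$. Then $U_j\to W$ in $L^1$, and hence in cut norm. Let $w_j$ be optimal step weights for $U_j$. We have $U_j\ge(1-2/j)W_{\mathcal P_j}$ and $1-U_j\ge(1-2/j)(1-W_{\mathcal P_j})$, so

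$$V_H(U_j)\ge(1-2/j)\,Q(W_{\mathcal P_j},K_{U_j},w_j)=(1-2/j)\,Q(W,K_{U_j},w_j).$$

The equality holds because the residuals are constant on the cells of $\mathcal P_j$. By parts 1 and 2, $\sqrt{Q(W,K_{U_j},w_j)}\ge\sqrt{V_H(W)}-o(1)$. ∎

### A.3 Proof of Theorem 2

**The error for fixed weights.** Condition on the pilot, which fixes $w$. The variables $z_{uv}=\hat a_{uv}-a_{uv}$, indexed by ordered pairs, are independent and centered. Their variance $\sigma_1^2$ satisfies $\sigma_1\ge\sigma$ and $\sigma_1\to\sigma$. Put $\bar z_{uv}=(z_{uv}+z_{vu})/2$. By multilinearity,

$$f^H(\bar A)-f^H(A)=\sum_{F\ne\emptyset}\partial_Ff^H(A)\prod_{e\in F}\bar z_e,$$

where $F$ ranges over sets of at most $|E(H)|$ unordered pairs. The terms are centered and orthogonal.

There are $O(n^j)$ sets $F$ that span $j$ nodes, and each has coefficient $O(n^{k-j})$. Sets with $|F|\ge2$ have $j\ge3$, so they contribute variance $O(n^{2k-3})$. For a single pair, $\partial_{uv}f^H(A)=n^{k-2}K_A(u,v)+O(n^{k-3})$, where the error comes from non-injective maps.

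Next,

$$\hat a_{uv}(1-\hat a_{vu})=(1-a_{uv})z_{uv}-a_{uv}z_{vu}-z_{uv}z_{vu}.$$

These variables and the counters are centered, so $\hat f$ is unbiased. Collecting terms, with $K=K_A$ in (2), we get

$$\frac{\hat f-f^H(A)}{n^{k-2}}=\sum_{u\ne v}r_{a_{uv}}(u,v)\,z_{uv}+\sum_{u<v}\tau(u,v)\,z_{uv}z_{vu}+\mathrm{Rem}.$$

The remainder contains the lower-order terms above and the Laplace noise. It satisfies $\mathbb E\,\mathrm{Rem}^2=O(n\gamma^{-4})=o(n^2)$ uniformly. The terms of the two sums are orthogonal, so together they have second moment at most

$$(\sigma_1/\sigma)^4\,n^2\,Q(A,K_A,w).\tag{5}$$

**The choice of weights.** It suffices to treat an arbitrary sequence of graphs with $n\to\infty$ and $\delta_\square(G,W)\to0$.

Pilot entries have magnitude $O(1/\gamma)$. Apply Hoeffding's inequality and a union bound over the $4^n$ pairs of node sets. With probability at least $1-e^{-n}$, we get $\|\tilde A-A\|_\square\le\nu$ for some $\nu=O(1/(\gamma\sqrt n))$. The complementary event is negligible, since $Q(A,K_A,w)=O(\gamma^{-2})$ always. All estimates below are uniform on the good event.

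Off the diagonal, $\tilde A$ is an affine function, with coefficients $O(1/\gamma)$, of the graph used in line 1. Thus $\|\tilde A-\tilde A_{\mathcal P}\|_\square=O(\gamma)$. Let $q=n^{o(1)}$ be the number of parts. Clipping cannot increase the distance to a number in $[0,1]$, so

$$\|\hat W-A_{\mathcal P}\|_1\le\|\tilde A_{\mathcal P}-A_{\mathcal P}\|_1\le q^2\nu=n^{-1/2+o(1)}.$$

It follows that $\|\hat W-A\|_\square\le2q^2\nu+\nu+O(\gamma)\to0$.

Both $w$ and $K_{\hat W}$ have steps $\mathcal P$. Using Proposition 1(3),

$$Q(A,K_{\hat W},w)=Q(A_{\mathcal P},K_{\hat W},w)\le Q(\hat W,K_{\hat W},w)+O(\gamma^{-2}q^2\nu)\le V_H^{1/\gamma}(\hat W)+o(1).$$

By Proposition 1(4), the right side is at most $V_H(W)+o(1)$. By parts 1 and 2, replacing $K_{\hat W}$ with $K_A$ changes the left side by $o(1)$. Substituting into (5) and averaging over the pilot completes the proof. ∎

### A.4 Proof of Lemma 1

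We fix the public coins until Step 5.

**Step 1: one bit.** Let $P_0,P_1$ be $\varepsilon$-close, and put $L=dP_1/dP_0$. Under $P_0$, we have $\mathbb EL=1$ and $\mathbb E(e^\varepsilon-L)(L-e^{-\varepsilon})\ge0$. Hence $\mathbb E(L-1)^2\le e^\varepsilon+e^{-\varepsilon}-2=\sigma^{-2}$. By symmetry, the signed measure $D=P_1-P_0$ satisfies

$$\int\frac{dD}{dP_a}\,dP_a=0,\qquad\int\Big(\frac{dD}{dP_a}\Big)^2dP_a\le\sigma^{-2}\qquad(a=0,1).\tag{6}$$

Now let $P_0,P_1$ be $(\varepsilon,\delta)$-close. The simulation lemma of [11] gives $P_a=(1-\delta)P_a^\circ+\delta N_a$, where $P_0^\circ,P_1^\circ$ are $\varepsilon$-close and $N_0,N_1$ are probability distributions. In this case take $D=(1-\delta)(P_1^\circ-P_0^\circ)$. Since $P_a\ge(1-\delta)P_a^\circ$, (6) still holds. Also, $D$ differs from $P_1-P_0$ by a signed measure of total variation norm at most $2\delta$.

For an ordered pair $(u,v)$, apply this to the two laws of $m_u$ obtained by setting $a_{uv}$ to 0 or 1 and keeping the rest of $\mathbf a_u$. Define

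$$\zeta_{uv}=\frac{dD}{dP_{a_{uv}}}(m_u),\qquad
\kappa_{uv}=\begin{cases}\dfrac{p_0}{1-U_\theta}(x_u,x_v)&\text{if }a_{uv}=0,\\[2mm] \dfrac{p_1}{U_\theta}(x_u,x_v)&\text{if }a_{uv}=1,\end{cases}$$

where $x_u\in[q]$ is the label of $u$. The variable $\zeta_{uv}$ is a function of $(\mathbf a_u,m_u)$ alone. Given the graph and labels, it has mean zero and second moment at most $\sigma^{-2}$.

In cases 1 and 2, our test statistic is $\Psi=\sum_{u<v}\psi_{uv}$, where

$$\psi_{uv}=\kappa_{uv}\zeta_{uv}+\kappa_{vu}\zeta_{vu}+p_2(x_u,x_v)\,\zeta_{uv}\zeta_{vu}.$$

**Step 2: correlation with the output.** Fix $u<v$. Condition on the labels and on all pairs other than $uv$. Let $\Phi_{ij}$ be the expected output when $u$ uses bit $i$ and $v$ uses bit $j$ for this pair. This is defined even when $i\ne j$, because the randomizers run separately.

First let $\delta=0$, and evaluate all matrices at $(x_u,x_v)$. The denominators of $\kappa$ cancel the probabilities of the two values of $a_{uv}$. The conditional expectation of $\phi\psi_{uv}$ is therefore

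$$\begin{aligned}&p_0(\Phi_{10}-\Phi_{00})+p_1(\Phi_{11}-\Phi_{01})+p_0^\top(\Phi_{01}-\Phi_{00})+p_1^\top(\Phi_{11}-\Phi_{10})\\&\qquad+p_2(\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00}).\end{aligned}$$

Since $p_2=p_0-p_1^\top=p_0^\top-p_1$, the terms $\Phi_{10}$ and $\Phi_{01}$ cancel. What remains is $h\cdot(\Phi_{11}-\Phi_{00})$. For $\delta>0$, using $D$ in place of $P_1-P_0$ changes this by $O(\delta n^k)$.

Given the labels, $\mathbb E_\theta\phi$ is multilinear in the edge probabilities. Differentiating gives

$$\frac d{d\theta}\mathbb E_\theta\phi=\sum_{u<v}\mathbb E_\theta\big[h(x_u,x_v)(\Phi_{11}-\Phi_{00})\big]=\mathbb E_\theta[\phi\Psi]+O(\delta n^{k+2}).\tag{7}$$

**Step 3: second moment.** Write $\Psi=\sum_uL_u+\sum_{u<v}B_{uv}$, where $L_u=\sum_{v\ne u}\kappa_{uv}\zeta_{uv}$ and $B_{uv}$ is the product term of $\psi_{uv}$. Given the graph and labels, the messages are independent. For any two different summands, some user's message occurs in only one of them, and averaging over that message gives zero. The summands are therefore orthogonal. Also, $\mathbb E_\theta B_{uv}^2\le\sigma^{-4}\|p_2\|_2^2$.

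We claim that

$$\mathbb E_\theta L_u^2=\sum_{v\ne u}\mathbb E_\theta[\kappa_{uv}^2\zeta_{uv}^2].\tag{8}$$

In case 2 this is immediate, because the $\zeta_{uv}$ are independent and centered given the graph and labels.

Otherwise, condition on $(x_u,\mathbf a_u,m_u)$. This fixes every $\zeta_{uv}$. Given $x_u$, the pairs $(x_v,a_{uv})$ are independent, and $m_u$ depends on them only through $\mathbf a_u$. So the labels $x_v$ remain independent under our conditioning. The conditional probability that $x_v=y$ is proportional to $\pi_yU_\theta(x_u,y)$ if $a_{uv}=1$, and to $\pi_y(1-U_\theta(x_u,y))$ if $a_{uv}=0$. Thus the $\kappa_{uv}$ are conditionally independent, with means proportional to $\sum_y\pi_yp_{a_{uv}}(x_u,y)$. These means vanish by (3), which proves (8).

Each term of (8) is at most $\sigma^{-2}\mathbb E_\theta\kappa_{uv}^2=\sigma^{-2}I_\theta$. In cases 1 and 2 we conclude that

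$$\mathbb E_\theta\Psi^2\le n^2J_\theta.\tag{9}$$

**Step 4: relationship DP.** In case 3 we have $\kappa_{uv}=\kappa_{vu}$. Take instead $\psi_{uv}=\kappa_{uv}\xi_{uv}$, where

$$\xi_{uv}=\zeta_{uv}+\zeta_{vu}+(1-2a_{uv})\zeta_{uv}\zeta_{vu}.$$

Let $\mathbf P_a$ be the joint law of $(m_u,m_v)$ when $a_{uv}=a$. Then $\xi_{uv}$ is the density of $\mathbf P_1-\mathbf P_0$ with respect to $\mathbf P_{a_{uv}}$. The conditional expectation of $\phi\psi_{uv}$ is thus $(p_0+p_1)(\Phi_{11}-\Phi_{00})$, so (7) holds.

The laws $\mathbf P_0,\mathbf P_1$ are $\varepsilon$-close, so $\xi_{uv}$ has conditional second moment at most $\sigma^{-2}$. The orthogonality argument and (8) apply unchanged, and they give

$$\mathbb E_\theta\Psi^2=\sum_{u<v}\mathbb E_\theta\big[\kappa_{uv}^2(\zeta_{uv}^2+\zeta_{vu}^2+\zeta_{uv}^2\zeta_{vu}^2)\big]=\sum_{u<v}\mathbb E_\theta[\kappa_{uv}^2\xi_{uv}^2]\le\binom n2\sigma^{-2}I_\theta.$$

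So (9) holds here too.

**Step 5: conclusion.** In every case $\Psi$ is centered given $G$, so $\mathbb E_\theta[\phi\Psi]=\mathbb E_\theta[(\phi-f^H(G))\Psi]$. Apply the Cauchy–Schwarz inequality with (7) and (9), and average over the public coins using Jensen's inequality. This gives

$$\Big|\frac d{d\theta}\mathbb E_\theta\phi\Big|\le n\sqrt{JM}+O(\delta n^{k+2}).$$

Integrate over $[0,\theta_0]$, and use $|\mathbb E_\theta\phi-\mathbb E_\theta f^H(G)|\le\sqrt M$ at both endpoints. This proves (4). ∎

### A.5 Lemma 2

**Lemma 2.** *Fix $\pi,U,p_0,p_1$ independently of $n$, with $0<U<1$. Let $\mathcal A$ have arbitrary real output and satisfy one of the three cases of Lemma 1, with $\delta=o(n^{-2})$ and $J_0>0$. For every $\eta>0$,*

$$\liminf_nR_n(\mathcal A,U,\eta)\ge\frac{\langle K_U,h\rangle^2}{4J_0}.$$

*Proof.* Clip the output to $[0,n^k]$, which cannot increase the error. Choose $\theta_0>0$ so that $0<U_\theta<1$ on $[0,\theta_0]$ and $\theta_0\|h\|_\infty\le\eta/2$. By (G2), $M\le n^{2k-2}R_n(\mathcal A,U,\eta)+o(1)$. By the definition of the influence kernel,

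$$\frac d{d\theta}\mathbb E_\theta f^H(G)=n(n-1)\cdots(n-k+1)\cdot\tfrac12\langle K_{U_\theta},h\rangle.$$

Divide (4) by $\theta_0n^k$ and let $n\to\infty$. We obtain

$$\sqrt{J\cdot\liminf_nR_n(\mathcal A,U,\eta)}\ \ge\ \Big|\frac1{2\theta_0}\int_0^{\theta_0}\langle K_{U_\theta},h\rangle\,d\theta\Big|.$$

Now let $\theta_0\to0$, so that $J\to J_0$. ∎

### A.6 Proof of Theorem 3

First let $U$ be a step graphon with values in $(0,1)$. We may assume $V_H(U)>0$. Take optimal step weights, with residuals $r_0,r_1,\tau$, and put

$$p_0=\sigma^2(1-U)r_0,\qquad p_1=\sigma^2Ur_1.$$

Stationarity of $Q$ in $\alpha_0$ and $\alpha_1$ is exactly (3). The derivative of $Q$ in $\lambda$, in direction $g$, is $2\iint g\cdot(-p_0+p_1^\top+\sigma^4\tau)$. It vanishes for all step functions $g$, so

$$p_0-p_1^\top=\sigma^4\tau.$$

Since $\tau$ is symmetric, so is $h=p_0+p_1$. Case 1 of Lemma 1 applies, with

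$$J_0=\iint\Big(\sigma^2\big[(1-U)r_0^2+Ur_1^2\big]+\tfrac12\sigma^4\tau^2\Big)=V_H(U).$$

By (2), $\frac12K_U=r_0+\alpha_0(x)+\lambda=r_1+\alpha_1(x)-\lambda^\top$. Using (3), we get

$$\tfrac12\langle K_U,h\rangle=\langle p_0,r_0\rangle+\langle p_1,r_1\rangle+\langle p_0-p_1^\top,\lambda\rangle=V_H(U),$$

because $\langle\tau,\lambda\rangle=\frac12\|\tau\|_2^2$. Lemma 2 now gives $\liminf_nR_n(\mathcal A,U,\eta)\ge V_H(U)$ for every $\eta>0$.

For general $W$, take $U_j$ from Proposition 1(5). For large $j$, the $\eta$-ball around $W$ contains the $(\eta/2)$-ball around $U_j$. Hence $\liminf_nR_n(\mathcal A,W,\eta)\ge\liminf_jV_H(U_j)\ge V_H(W)$. ∎

### A.7 Proof of Theorem 4

Proposition 1(4) shows that $V_H$ is upper semicontinuous, so by (G1) it attains its maximum. Theorem 3 gives the lower bound $V_H^*$. Every sequence of graphs has a subsequence that converges in $\delta_\square$, so Theorem 2 gives the matching upper bound.

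Suppose every edge of $H$ has an endpoint of degree one. Then each $T_W^{ij}$ depends on at most one variable, so by symmetry $K_W(x,y)=g(x)+g(y)$ for a bounded $g$. The weights $\alpha_0=\alpha_1=g$ and $\lambda(x,y)=(g(y)-g(x))/2$ give $Q=0$.

Otherwise, let $U(x,y)=s(x)s(y)$, where $s$ takes two distinct values $s_1,s_2\in(0,1)$ on the two halves of $[0,1]$. If $V_H(U)=0$, then optimal step weights have $r_0=\tau=0$, and so $K_U(x,y)=\alpha_0(x)+\alpha_0(y)$. The mixed difference $K_{11}-K_{12}-K_{21}+K_{22}$ of the four values of $K_U$ would then vanish.

However, $T_U^{ij}(x,y)=c_{ij}\,s(x)^{e_i}s(y)^{e_j}$, where $c_{ij}>0$ and $e_i=\deg_H(i)-1$. The mixed difference is therefore a positive multiple of

$$\sum_{(i,j)}c_{ij}(s_1^{e_i}-s_2^{e_i})(s_1^{e_j}-s_2^{e_j}).$$

Every term is nonnegative, and an edge with $e_i,e_j\ge1$ gives a positive term. Thus $V_H(U)>0$. ∎

### A.8 Proof of Theorem 5

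**A spectral bound.** Let $S$ be a symmetric kernel with $|S|\le1$. Powers of $S$ below are operator powers. Its eigenvalues satisfy $\sum_i\mu_i^2\le1$. Let $X$ equal $\mu_i$ with probability $\mu_i^2$, and zero with the remaining probability. Then $X$ lies in an interval $[-\mu_-,\mu_+]$ with $\mu_\pm\ge0$ and $\mu_-^2+\mu_+^2\le1$. Hence

$$\mathrm{tr}\,S^4-(\mathrm{tr}\,S^3)^2=\mathbb V(X)\le\tfrac14(\mu_-+\mu_+)^2\le\tfrac12.\tag{10}$$

**Upper bounds.** Put $S=2W-1$ and $g(x)=\frac12\int W(x,y)\,dy-\frac18$. Then $K_W=\frac14S^2+g(x)+g(y)$. Let $\beta=\mathrm{tr}\,S^3$, and choose

$$\lambda(x,y)=\tfrac12\big(g(y)-g(x)\big),\qquad\alpha_a(x)=g(x)+\tfrac18\beta(2a-1).$$

Then $\tau=0$ and $r_a=\frac18(S^2-\beta(2a-1))$. Therefore

$$V_\triangle(W)\le\frac{\sigma^2}{64}\big(\mathrm{tr}\,S^4-2\beta\,\mathrm{tr}\,S^3+\beta^2\big)=\frac{\sigma^2}{64}\big(\mathrm{tr}\,S^4-(\mathrm{tr}\,S^3)^2\big).$$

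By (10), this is at most $\sigma^2/128$. For $W_\rho$, the kernel $S$ has rank at most one and trace $\rho$, so the bound is $\sigma^2(\rho^4-\rho^6)/64$. This settles part 1 for $\rho\in\{0,1\}$.

**Lower bounds.** Let $0<\rho<1$. Write $W_\rho=(1+\rho\chi)/2$, where $\chi=1$ inside communities and $\chi=-1$ between them. Then $K_{W_\rho}=(1+\rho^2\chi)/4$. The matrices $p_0=p_1=\chi/2$ are balanced and symmetric, and they give

$$p_2=0,\qquad\langle K_{W_\rho},h\rangle=\frac{\rho^2}4,\qquad I_0=\frac1{1-\rho^2}.\tag{11}$$

Lemma 2, applied to SubOR, and Theorem 2 yield $V_\triangle(W_\rho)\ge\sigma^2\rho^4(1-\rho^2)/64$. At $\rho^2=2/3$ this equals $\sigma^2/432$. Parts 1 and 2 follow.

For part 3, use Lemma 2 in the bitwise case with $q=1$, $U=5/6$ and $p_0=p_1=1/2$. Here $K_U=25/36$ and $J_0=9/(5\sigma^2)$. The bound is $3125\,\sigma^2/46656>\sigma^2/15$. ∎

### A.9 Proof of Theorem 6

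An edge affects one pilot entry, one main entry, one pair of counters and two degrees. As in A.1, the total privacy cost is $\varepsilon_1+4\varepsilon_0=\varepsilon$. Given the pilot, both corrections are centered, so the estimate is unbiased.

Let $S=2A-\mathbf 1\mathbf 1^\top=(s_{uv})$, now with ordinary matrix powers. Put $g_u=d_u/2-n/8$ and $\beta=\mathrm{tr}(S^3)/(4n^2)$. The part of the error that is linear in the main noise is

$$\sum_{u<v}\big(b_{uv}-\tilde g_u-\tilde g_v-\tilde\beta s_{uv}\big)z_{uv}.$$

We have $b_{uv}-g_u-g_v=\frac14(S^2)_{uv}$ and $\|S\|_F^2=n^2$. By (10), applied to the step function of $S$,

$$\sum_{u<v}(b_{uv}-g_u-g_v-\beta s_{uv})^2\le\frac1{32}\Big(\mathrm{tr}\,S^4-\frac{(\mathrm{tr}\,S^3)^2}{n^2}\Big)\le\frac{n^4}{64}.$$

It remains to bound the other errors. First, $\mathbb E(\tilde g_u-g_u)^2=O(n\gamma^{-2})=o(n^2)$. In the trace that defines $\tilde\beta$, the triples of distinct indices give an unbiased sum with variance $O(n^4\gamma^{-6})$. The other triples contribute $O(n^2\gamma^{-2})$ in absolute value. So $\mathbb E(\tilde\beta-\beta)^2=O(\gamma^{-6})=o(n^2)$.

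The pilot is independent of the main noise. By Minkowski's inequality, the linear part therefore has second moment at most $(\sigma^2/64+o(1))n^4$. The higher-order terms contribute $O(n^3)$, as in (1). The Laplace noise contributes $O(n^3\gamma^{-2})=o(n^4)$. This proves the upper bound.

For the lower bound, use (11) in the relationship DP case of Lemma 2. The result is $\sigma^2\rho^4(1-\rho^2)/32$, which equals $\sigma^2/216$ at $\rho^2=2/3$. ∎

### A.10 Proof of Theorem 7

**Upper bound.** We have $\sum_{u<v}b_{uv}^2\le d\sum_w\binom{d_w}2\le nd^3/2$. The other terms of (1) are $O(n^3)$, which is $o(nd^3)$ when $d/n^{2/3}\to\infty$.

**Lower bound.** Fix $\eta\in(0,1/2)$. Let $q$ be the least even integer that is at least $(1+2\eta)n/d$, so $q\to\infty$. Take uniform labels in $[q]$, and fix a perfect matching of $[q]$. For $0\le\theta\le\theta_0=\eta$, put

$$U_\theta(x,y)=\begin{cases}1&\text{if $x$ and $y$ are matched},\\ \theta&\text{if }x=y,\\ c_\theta:=(\eta-\theta)/(q-2)&\text{otherwise}.\end{cases}$$

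Let $p_0=h=dU_\theta/d\theta$ and $p_1=0$. Every row of $U_\theta$ sums to $1+\eta$, so these matrices are balanced. Also, $U_\theta\le\eta$ wherever $h\ne0$. Case 3 of Lemma 1 applies, with

$$J\le\frac{\|h\|_2^2}{2\sigma^2(1-\eta)}=\frac{1+o(1)}{2\sigma^2(1-\eta)q}.$$

Each degree is binomial with mean at most $d(1+\eta)/(1+2\eta)$. Since $d/\log n\to\infty$, the Chernoff bound shows that the maximum degree exceeds $d$ with probability $n^{-\omega(1)}$. After clipping the output to $[0,n^3]$, the quantity $M$ is therefore at most the worst MSE on graphs of maximum degree at most $d$, plus $o(1)$.

The matrix $U_\theta$ has eigenvalues $1+\eta$, $\ 1+\theta-2c_\theta$ and $\theta-1$, with multiplicities $1$, $\ q/2-1$ and $q/2$. Hence $\mathrm{tr}(U_\theta^3)=q(3\theta+\theta^3)+O(1)$. The expected number of triangles is $\binom n3q^{-3}\,\mathrm{tr}(U_\theta^3)$, so

$$\mathbb E_\eta f^\triangle(G)-\mathbb E_0f^\triangle(G)\ge(1-o(1))\frac{\eta n^3}{2q^2}.$$

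Insert these estimates into (4). Since $n/\sqrt q\to\infty$, the additive 2 is negligible, and

$$M\ge(1-o(1))\frac{(1-\eta)\sigma^2n^4}{2q^3}=(1-o(1))\,\frac{1-\eta}{(1+2\eta)^3}\cdot\frac{\sigma^2nd^3}2.$$

Since $\eta$ can be arbitrarily small, the theorem follows. ∎
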